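\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\proj}{\operatorname{proj}}

\title{Minimax-Optimal Bias Transfer for Imbalanced Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyu, Ma, Zhang and Zhang (2025) proposed to correct synthetic minority data with information taken from the majority class. They supported the idea with a model in which the minority law lies within Wasserstein distance $\varepsilon$ of a transformed majority law. We determine how much can be gained when the transformation is an unknown $\beta$-smooth deformation and the majority law is unknown and arbitrary. For H\"older classes of scores, we find the minimax excess balanced risk up to constants, jointly in $\varepsilon$, the majority size $n_0$ and the minority size $n_1$. For Lipschitz scores in dimension $d\ge3$ and $\beta\ge2$, it is
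$n_0^{-1/d}+\min\{n_1^{-1/d},\,\varepsilon+n_1^{-\beta/(\beta+d)}\}$.
When $\varepsilon=0$, order $n_0^{1/\beta+1/d}$ minority observations are therefore necessary and sufficient to match a fully balanced sample. Reweighting, SMOTE and additive bias correction with any generator can remain at $n_1^{-1/d}$ even when the transformation is a reflection. We give an oversampling method that pastes warped patches of the majority sample into the minority class. For fixed dimension and smoothness it runs in polynomial time and attains the minimax rate up to a logarithm, without knowing $\beta$ or $\varepsilon$. If the classes are unrelated, it retains the worst-case rate of reweighting.
\end{abstract}

\section{Introduction}

In diagnosis, fraud detection and fault monitoring, the class that matters most is often the one with the fewest observations. The usual remedies reweight the rare class or enlarge it with synthetic points, as SMOTE does (Chawla et al., 2002). These remedies change the class proportions, but everything they know about the rare class comes from its own $n_1$ observations. Work in computer vision suggests a further source of information: the variation seen in an abundant class can be copied to a scarce one (Hariharan and Girshick, 2017).

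Existing theory mostly describes the limits of rebalancing. Chatterji et al.\ (2022) prove that, for Lipschitz class densities on the line, no method improves on the rate obtained by discarding the surplus majority data. They leave open what additional structure would allow. Xia and Klusowski (2026) bound the excess risk of oversampling by the rate of a balanced sample plus the cost of estimating the minority law. Ma and Zhang (2026) and Ma et al.\ (2026) identify regimes in which augmentation is useless or harmful.

Lyu et al.\ (2025) bring the majority class into the analysis. They run the generator on a majority subsample, measure its loss bias on the remaining majority data, and add this bias to the synthetic minority loss. Their sufficient condition for the two biases to agree begins with
\begin{equation}\label{eq:A1}
W_1(P_1,T_\#P_0)\le\varepsilon ,
\end{equation}
where $P_0$ and $P_1$ are the class laws and $T$ is an unknown map. Their risk bound, however, assumes $n_1\asymp n_0$ and contains both a transfer error and a term $n_1^{-1/2}$, so it does not improve on reweighting. The question behind their proposal thus remains. If the classes are related by \eqref{eq:A1}, how far can majority observations stand in for minority observations?

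The closest statistical results concern generative models with a known latent law. St\'ephanovitch et al.\ (2024), improving on Chae (2022), estimate a $\beta$-smooth image of the uniform law on a torus, in the metric dual to $s$-smooth functions. Their rate is $n^{-(\beta+s-1)/(2\beta-2+d)}\vee n^{-1/2}$ up to logarithms; see also Tang and Yang (2023). Rates for optimal transport maps (H\"utter and Rigollet, 2021), and for transfer learning based on them (Cao et al., 2026), rely on regularity of the underlying laws. In our problem $P_0$ is seen only through a sample and may be rough, singular or atomic, and $T$ need not be identifiable. The classification rate also turns out to be faster than the rate above once $\beta>s+1$.

Our results are the following.

\textbf{The minimax value of the majority class.} Theorem~\ref{thm:minimax} gives the minimax excess balanced risk under \eqref{eq:A1}, without logarithmic gaps. It yields necessary and sufficient conditions for the majority class to improve the rate, and for an imbalanced sample to be as good as a balanced one.

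\textbf{An adaptive synthesis method.} We transfer the bias of a generator cell by cell, after a local change of coordinates. Theorem~\ref{thm:oracle} is an oracle inequality for this method that holds for every pair $(P_0,P_1)$. No transfer condition has to be assumed or verified.

\textbf{A separation from existing methods.} Proposition~\ref{prop:old} shows that reweighting, minority-trained generators and the additive correction can all miss the entire gain.

\section{Methodology}

Let $\X=[0,1]^d$. We observe $X_1,\dots,X_{n_0}$ i.i.d.\ from $P_0$ and, independently, $n_1$ i.i.d.\ points from $P_1$, where $n_0\ge n_1\ge2$. The empirical measures are $\widehat P_0$ and $\widehat P_1$. We write $\mu g=\int g\,d\mu$, and $\psi\mu$ denotes the measure with density $\psi$ with respect to $\mu$. The logistic losses are $\ell_1(a)=\log(1+e^{-a})$ and $\ell_0(a)=\ell_1(-a)$. For a class $\F$ of scores $f:\X\to\mathbb R$, the balanced risk and its excess are
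\[
L^*(f)=\tfrac12P_0\ell_0(f)+\tfrac12P_1\ell_1(f),\qquad
\mathcal E(f)=L^*(f)-\min_{\F}L^* .
\]

Fix $s\ge1$ and let $k=\lceil s\rceil-1$. The norm $\|g\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $k$ and the $(s-k)$-H\"older constants of those of order $k$. In particular, $C^1$ denotes the Lipschitz functions. Let $\B$ be the unit ball of $C^s(\X)$, and put $\|\Lambda\|_*=\sup_{g\in\B}|\Lambda g|$ for a linear functional $\Lambda$. Throughout we exclude the borderline case $d=2s$, where the entropy integral produces an extra logarithm.

\subsection{Comparing Synthetic Distributions}

For finite nonnegative measures on $\X$, define
\begin{equation}\label{eq:D}
D(\mu,\nu)=\max_{g\in\B}\bigl\{(\mu-\nu)g-(\mu+\nu)g^2\bigr\}.
\end{equation}
This is the variational form of a chi-square-type divergence with restricted test functions, in the spirit of Birrell et al.\ (2022). The restriction keeps $D$ small for nearby measures with disjoint supports. The quadratic term permits rates faster than $n_1^{-1/2}$.

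Suppose we have candidates $Q_1,\dots,Q_J$ and a data measure $\widehat\mu$. For $j<l$, choose a \emph{witness} $g_{jl}$ attaining $D(Q_j,Q_l)$, and set $g_{lj}=-g_{jl}$ and $g_{jj}=0$. The \emph{selection rule} returns $Q_{\hat\jmath}$, where
\begin{equation}\label{eq:select}
\hat\jmath\in\arg\min_j\max_l t(j,l),\qquad
t(j,l)=\bigl\{\tfrac12(Q_j+Q_l)-\widehat\mu\bigr\}g_{jl}.
\end{equation}
The form of this rule is borrowed from $\rho$-estimation (Baraud et al., 2017). Pairwise witnesses go back to Yatracos (1985) and were used for generative models by Chae (2022).

\subsection{Local Bias Transfer}

Let $h\in\{1,\frac12,\frac14,\dots\}$. For each $z\in h\mathbb Z^d\cap\X$, let $K_z=\{x\in\X:\|x-z\|_\infty\le h\}$ and $\psi_z(x)=\prod_i(1-|x_i-z_i|/h)_+$. The $\psi_z$ sum to one on $\X$. Writing $J_zg$ for the Taylor polynomial of $g$ of degree $k$ at $z$, set
\[
\Pi_hg=\sum_z\psi_zJ_zg,\qquad R_zg=\psi_z\,(g-J_zg),\qquad\text{so that}\quad
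P_1g=P_1\Pi_hg+\sum_zP_1R_zg .
\]
The term $P_1\Pi_hg$ involves only $O(h^{-d})$ local moments, which the minority sample can estimate. The remaining sum is the bias incurred by retaining only those moments. We estimate each summand from a suitable piece of the majority sample. A similar copying of patches is used in texture synthesis (Efros and Freeman, 2001).

Let $\eta=n_1^{-2}$ and fix a degree $m\ge0$. A \emph{patch} $S$ consists of a closed box $U\subseteq\X$ with corners in $\eta\mathbb Z^d$, possibly empty, and a polynomial map $p$ of degree at most $m$ with coefficients in $\eta\mathbb Z\cap[-n_1,n_1]$. For $x\in U$, $S(x)$ is the point of $\X$ nearest to $p(x)$. For $x\notin U$, $S(x)$ is a dummy point at infinite distance from $\X$, at which all functions vanish. There are $n_1^{O(1)}$ patches. The bias transferred to cell $z$ by patch $S$ is
\[
\Delta_{z,S}(g)=\frac1{n_0}\sum_{i=1}^{n_0}(R_zg)(S(X_i)).
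\]
For a vector $v=(v_\alpha)_{|\alpha|\le k}$ of trial moments in $\eta\mathbb Z\cap[-1,1]$, let
\[
\Lambda_{z,S,v}(g)=\sum_{|\alpha|\le k}v_\alpha\,\partial^\alpha g(z)+\Delta_{z,S}(g).
\]
These functionals need not be measures, so we project them, as Tang and Yang (2023) do. Let $\proj(\Lambda)$ minimize $\|Q-\Lambda\|_*$ over nonnegative measures $Q$ of mass at most one on $\eta\mathbb Z^d\cap\X$. Finally, put $\bar n=n_1/\log n_1$, and let $H$ be the set of dyadic $h\le1$ with $\bar nh^d\ge1$.

\begin{algorithm}[htbp]
\caption{Patch Synthesis}\label{alg}
\begin{algorithmic}[1]
\STATE Split the minority sample into two halves, with empirical measures $\widehat P_1'$ and $\widehat P_1''$.
\STATE For each $h\in H$ and each cell $z$, apply rule \eqref{eq:select} with $\widehat\mu=\psi_z\widehat P_1'$ to the candidates $\proj(\Lambda_{z,S,v})$. Let $Q_h$ be the sum over $z$ of the selected measures.
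\STATE If $d>2s$, do the following for each $h\in H$. For each $z$, let $G_z\subset\B$ contain one function attaining $\|\Delta_{z,S}-\Delta_{z,S'}\|_*$ for each pair $S,S'$. Let $\widehat S_z$ minimize $\max_{g\in G_z}|\Delta_{z,S}(g)-\widehat P_1'R_zg|$ over $S$. Set
$Q_h'=\proj\bigl(g\mapsto\widehat P_1'\Pi_hg+\sum_z\Delta_{z,\widehat S_z}(g)\bigr)$.
\STATE Apply rule \eqref{eq:select} with $\widehat\mu=\widehat P_1''$ to $\widehat P_1'$ and all the $Q_h$ and $Q_h'$. Normalize the result to a probability $\bar Q$ (chosen arbitrarily if the result is zero).
\STATE Add $n_0-n_1$ independent draws from $\bar Q$ to the minority sample. Return a minimizer $\widehat f\in\F$ of the unweighted logistic loss on the augmented data.
\end{algorithmic}
\end{algorithm}

The functional in Step~3 has the shape proposed by Lyu et al.\ (2025): a minority estimate plus a bias measured on the majority. Here the bias is measured locally, on a piece of the majority class that the data select. For fixed $d$, $s$ and $m$, Steps~1--4 can be carried out with polynomially many linear and convex quadratic programs of polynomial size (Section~\ref{app:comp}).

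\section{Theoretical Properties}

We first show that \eqref{eq:A1} makes local bias transfer accurate, and that $D$ controls the excess risk. We then give a lower bound for existing methods, followed by the two main theorems. Fix a constant $M\ge2$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,s,\beta,m,M$.

\begin{assumption}[Score class]\label{as:F}
$\F$ is a nonempty convex subset of $M\B$, closed in the sup norm.
\end{assumption}

The true log-odds need not belong to $\F$, or even exist. The next condition relates the classes and places no restriction on $P_0$.

\begin{assumption}[Transformation model]\label{as:T}
Let $\beta\ge1$ and $\varepsilon\in[0,1]$. Inequality \eqref{eq:A1} holds for some $T:\X\to\X$ whose coordinates have $C^\beta$ norm at most $M$ and which satisfies $|T(x)-T(y)|\ge|x-y|/M$.
\end{assumption}

Let $\mathcal M(\beta,\varepsilon)$ be the set of such pairs $(P_0,P_1)$. Some regularity of $T$ is unavoidable, since every law on $\X$ is a measurable image of any atomless one.

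For an arbitrary pair of laws, define the \emph{local transfer error}
\[
\tau_h=\sum_z\min_S\ \inf_{(X,X^*)}\E\,c_z(S(X),X^*),\qquad
c_z(x,y)=(|x-y|\wedge h)\,\mathbf 1\{x\in K_z\text{ or }y\in K_z\},
\]
where the infimum is over couplings of $X\sim P_0$ and $X^*\sim P_1$. Different cells may use the same patch, and the patches need not fit together into a single map. The empty patch shows that $\tau_h\lesssim h$ always.

\begin{lemma}[A transformation gives local bias transfer]\label{lem:tau}
Under Assumption~\ref{as:T} with $\beta\le m+1$, we have $\tau_h\lesssim h^\beta+\varepsilon+\eta$ for every $h\in H$.
\end{lemma}

\begin{proposition}\label{prop:risk}
Suppose Assumption~\ref{as:F} holds. Let $\nu_0,\nu_1$ be finite nonnegative measures, and let $\widehat f$ minimize $\nu_0\ell_0(f)+\nu_1\ell_1(f)$ over $\F$. Then
$\mathcal E(\widehat f)\lesssim D(P_0,\nu_0)+D(P_1,\nu_1)$.
\end{proposition}

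The rates are expressed through
\[
r(n)=\begin{cases}n^{-2s/(2s+d)},&d<2s,\\ n^{-s/d},&d>2s,\end{cases}
\qquad
V_n(h)=\begin{cases}(nh^d)^{-1},&d<2s,\\ \min\{(nh^d)^{-1},\,h^s(nh^d)^{-1/2}\},&d>2s,\end{cases}
\]
and
\begin{equation}\label{eq:rho}
\rho(n,\varepsilon)=\min\Bigl\{r(n),\ \inf_{0<h\le1}\bigl[h^{s-1}(h^\beta+\varepsilon)+V_n(h)\bigr]\Bigr\}.
\end{equation}
Here $r(n)$ is the classical rate of empirical risk minimization with $n$ observations per class (Birg\'e and Massart, 1993; Rakhlin et al., 2017). Reweighting attains $r(n_1)$, by Proposition~\ref{prop:risk} and Lemma~\ref{lem:emp} below.

Call a procedure \emph{conventional} if it minimizes a weighted sum of losses over the observations and finitely many synthetic points, subject to two conditions. The weights of the observations are independent of the data. The synthetic points, with their labels and weights of either sign, are generated from the minority sample and from at most $n_1$ majority observations whose indices are independent of the data. This covers reweighting and every minority-trained generator. It also covers the correction of Lyu et al.\ (2025), with any generator and their recommended generation size $n_1$.

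Let $\F_{\rm sp}$ consist of the sums $f_L+f_R$, where $f_L\in\B$ vanishes on $\{x_1\ge1/2\}$ and $f_R\in\B$ vanishes on $\{x_1\le1/2\}$. This class satisfies Assumption~\ref{as:F}. A conventional objective splits into separate problems for $f_L$ and $f_R$, and we suppose that ties are broken separately. Let $\theta$ be the reflection $x_1\mapsto1-x_1$.

\begin{proposition}\label{prop:old}
Let $\F=\F_{\rm sp}$. For every conventional procedure and all $n_0\ge n_1$, there is a pair with $P_1=\theta_\#P_0$ for which $\E\,\mathcal E(\widehat f)\gtrsim r(n_1)$.
\end{proposition}

For these procedures, no amount of majority data improves the rate, even though the two classes are exact mirror images. Algorithm~\ref{alg} does use such a relation, without being told that it exists.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Suppose Assumption~\ref{as:F} holds. For every pair of laws $P_0,P_1$ on $\X$, the output of Algorithm~\ref{alg} satisfies
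\[
\E\,\mathcal E(\widehat f)\lesssim r(n_0)+\min\Bigl\{r(n_1),\ \min_{h\in H}\bigl[h^{s-1}\tau_h+V_{\bar n}(h)\bigr]\Bigr\}.
\]
In particular, if Assumption~\ref{as:T} holds with $\beta\le m+1$, then
\[
\E\,\mathcal E(\widehat f)\lesssim r(n_0)+\rho(n_1/\log n_1,\,\varepsilon).
\]
\end{theorem}

The term $r(n_0)$ is the cost of learning from a balanced sample. The term $V_{\bar n}(h)$ is the cost of choosing the patches and the local moments. The transfer error is multiplied by $h^{s-1}$ because only the Taylor remainder of the loss is taken from the majority. Our main theorem shows that this tradeoff is the best possible.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $s,\beta\ge1$, $d\ne2s$ and $\F=\B$. For all $n_0\ge n_1\ge2$ and $\varepsilon\in[0,1]$,
\[
\inf_{\widehat f}\ \sup_{(P_0,P_1)\in\mathcal M(\beta,\varepsilon)}\E\,\mathcal E(\widehat f)\ \asymp\ r(n_0)+\rho(n_1,\varepsilon),
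\]
where the infimum is over all, possibly randomized, estimators with values in $\F$. The upper bound holds for every $\F$ satisfying Assumption~\ref{as:F}, and it does not need the lower bound on $|T(x)-T(y)|$.
\end{theorem}

\section{Consequences}

\textbf{Rates under an exact transformation.} Balancing the two terms in \eqref{eq:rho} gives the following orders for $\rho(n_1,0)$.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & $d<2s$ & $d>2s$\\
\midrule
$1\le\beta\le s+1$ & $n_1^{-2s/(2s+d)}$ & $n_1^{-(\beta+s-1)/(2\beta-2+d)}$\\[4pt]
$\beta\ge s+1$ & $n_1^{-(\beta+s-1)/(\beta+s-1+d)}$ & $n_1^{-(\beta+s-1)/(\beta+s-1+d)}$\\
\bottomrule
\end{tabular}
\end{center}

The upper right entry has the exponent that St\'ephanovitch et al.\ (2024) found for distribution estimation with a uniform latent law. The second row is the usual regression rate for smoothness $\{s+(\beta-1)\}/2$, the average of the smoothness of the score and that of the Jacobian of $T$. Its exponent tends to one as $\beta$ grows, in every dimension. The least favorable majority law in this regime consists of many narrow clusters. For this row, the proof of the lower bound applies to every bounded score, whether or not it lies in $\F$.

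\textbf{When the majority class helps.} Let $h_0=n_1^{-1/(2s+d)}$ if $d<2s$, and $h_0=n_1^{-1/d}$ if $d>2s$. Then $V_{n_1}(h_0)=r(n_1)$. Comparing the terms in \eqref{eq:rho} at multiples of $h_0$ shows that $\rho(n_1,\varepsilon)=o(r(n_1))$ exactly when $h_0^{s-1}(h_0^\beta+\varepsilon)=o(r(n_1))$. Hence, as $n_1\to\infty$, the minimax risk is $o(r(n_1))$ if and only if $n_0/n_1\to\infty$ and
\[
\begin{cases}
\beta>s+1\ \text{ and }\ \varepsilon=o\bigl(n_1^{-(s+1)/(2s+d)}\bigr),&\text{if }d<2s,\\[2pt]
\beta>1\ \text{ and }\ \varepsilon=o\bigl(n_1^{-1/d}\bigr),&\text{if }d>2s.
\end{cases}
\]
In particular, knowing only that $T$ is bi-Lipschitz never improves the minimax rate.

\textbf{When imbalance is free.} The imbalanced sample attains the rate of $n_0$ observations per class exactly when $\rho(n_1,\varepsilon)\lesssim r(n_0)$. For $s=1$, $d\ge3$, $\beta\ge2$ and $\varepsilon=0$, the condition is
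\[
n_1\gtrsim n_0^{1/\beta+1/d}.
\]
With $d=\beta=10$, for example, order $n_0^{1/5}$ minority observations suffice.

\section{Discussion}

A smooth relation between the classes allows the majority sample to pay for the complexity of the classifier. The minority sample is then needed only to align the two classes. Proposition~\ref{prop:risk} uses only that the loss is smooth and strongly convex on bounded sets, and Steps~1--4 do not involve the loss or $\F$. The same synthetic data therefore serve any such loss. This includes the multinomial logistic loss with a reference class and a fixed number of rare classes, each synthesized separately.

The results have three limitations. (i) The constants and the degree of the polynomial running time grow quickly with $d$ and $m$. Algorithm~\ref{alg} is not proposed as a practical tool, and we report no experiments. (ii) We do not know whether its logarithmic loss can be avoided in polynomial time. (iii) As in Lyu et al.\ (2025), estimators take values in $\F$. When $d>2s$, leaving $\F$ or assuming correct specification may improve the term $r(n_0)$ and the upper right entry of the table.

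\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207.

Birg\'e, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields} 97.

Birrell, J., Dupuis, P., Katsoulakis, M., Pantazis, Y. and Rey-Bellet, L. (2022). $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. \emph{J. Mach. Learn. Res.} 23.

Cao, H., Guo, X., Tang, W. and Wang, G. (2026). Sample complexity of transfer learning: an optimal transport approach. arXiv:2605.20545.

Carl, B. (1981). Entropy numbers, $s$-numbers, and eigenvalue problems. \emph{J. Funct. Anal.} 41.

Chae, M. (2022). Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks. Preprint.

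Chatterji, N., Haque, S. and Hashimoto, T. (2022). Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv:2205.13094.

Chawla, N., Bowyer, K., Hall, L. and Kegelmeyer, W. (2002). SMOTE: synthetic minority over-sampling technique. \emph{J. Artif. Intell. Res.} 16.

Efros, A. and Freeman, W. (2001). Image quilting for texture synthesis and transfer. \emph{SIGGRAPH}.

Hariharan, B. and Girshick, R. (2017). Low-shot visual recognition by shrinking and hallucinating features. \emph{ICCV}.

H\"utter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.} 49.

Lyu, P., Ma, Z., Zhang, L. and Zhang, A. R. (2025). Bias-corrected data synthesis for imbalanced learning. arXiv:2510.26046.

Ma, Z., Lyu, P. and Zhang, A. R. (2026). When does synthetic data augmentation improve score-based imbalanced classification? arXiv:2606.26053.

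Ma, Z. and Zhang, A. R. (2026). Synthetic augmentation in imbalanced learning: when it helps, when it hurts, and how much to add. arXiv:2601.16120.

Rakhlin, A., Sridharan, K. and Tsybakov, A. (2017). Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli} 23.

Stein, E. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton.

St\'ephanovitch, A., Aamari, E. and Levrard, C. (2024). Wasserstein generative adversarial networks are minimax optimal distribution estimators. \emph{Ann. Statist.} 52. arXiv:2311.18613.

Tang, R. and Yang, Y. (2023). Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. \emph{Ann. Statist.} 51.

Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Xia, E. and Klusowski, J. (2026). Classification imbalance as transfer learning. arXiv:2601.10630.

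Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.
\par}

\appendix
\section{Proofs of Main Results}

\subsection{Auxiliary Results}

The ball $\B$ is convex, symmetric, and compact for uniform convergence of derivatives up to order $k$. Each $g\in\B$ satisfies $|g|\le1$, $\operatorname{Lip}(g)\le\sqrt d$ and $g^2\in C\B$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|R_zg|\lesssim h^s\psi_z,\qquad \operatorname{Lip}(R_zg)\lesssim h^{s-1},\qquad
|R_zg(x)-R_zg(y)|\lesssim h^{s-1}c_z(x,y).
\end{equation}
The third bound follows from the first two, also when $x$ is the dummy point. Rounding a nonnegative measure $\mu$ of mass at most one to the $\eta$-grid changes it by $O(\eta)$ in $\|\cdot\|_*$. Hence
\begin{equation}\label{eq:proj}
\|\proj(\Lambda)-\mu\|_*\le2\|\Lambda-\mu\|_*+C\eta .
\end{equation}
It is immediate from \eqref{eq:D} that $D$ is symmetric, that $0\le D(\mu,\nu)\le\|\mu-\nu\|_*$, and that for $a_i\ge0$
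\begin{equation}\label{eq:subadd}
D\Bigl(\sum_ia_i\mu_i,\sum_ia_i\nu_i\Bigr)\le\sum_ia_iD(\mu_i,\nu_i).
\end{equation}

\begin{lemma}\label{lem:D}
Let $\mu,\nu,\pi$ be finite nonnegative measures, $b\ge1$, $\lambda\in(0,1]$ and $g\in b\B$. Then
\begin{itemize}
\item[(a)] $\nu g^2\le3\mu g^2+C_bD(\mu,\nu)$;
\item[(b)] $|(\mu-\nu)g|\le\lambda\mu g^2+C_{b,\lambda}D(\mu,\nu)$;
\item[(c)] $D(\mu,\nu)\lesssim D(\mu,\pi)+D(\pi,\nu)$.
\end{itemize}
\end{lemma}

\begin{proof}
Using $\pm\lambda g/b$ as a test function in \eqref{eq:D} gives
\begin{equation}\label{eq:basic}
|(\mu-\nu)g|\le\lambda(\mu+\nu)g^2+(b/\lambda)D(\mu,\nu).
\end{equation}
For (a), by scaling assume $b=1$. Apply \eqref{eq:basic} to $g^2\in C\B$ with $\lambda=1/2$. Since $g^4\le g^2$, we get $(\nu-\mu)g^2\le\frac12(\mu+\nu)g^2+CD(\mu,\nu)$, which rearranges to (a). For (b), use \eqref{eq:basic} with $\lambda/4$ and then (a). For (c), take $g\in\B$ and use (b) twice:
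\[
(\mu-\nu)g=(\mu-\pi)g+(\pi-\nu)g\le\mu g^2+CD(\mu,\pi)+\nu g^2+CD(\nu,\pi).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:select}
For any finite nonnegative measure $\mu$, rule \eqref{eq:select} satisfies
\[
D(\mu,Q_{\hat\jmath})\lesssim\min_lD(\mu,Q_l)+Z,\qquad
Z=\max_{j,l}\Bigl\{|(\widehat\mu-\mu)g_{jl}|-\tfrac1{12}\mu g_{jl}^2\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $l$ attain the minimum, and call its value $D_*$. For any $j$, with $g=g_{jl}$,
\[
t(j,l)=\tfrac12D(Q_j,Q_l)+\tfrac12(Q_j+Q_l)g^2+(Q_l-\mu)g+(\mu-\widehat\mu)g .
\]
By Lemma~\ref{lem:D}(b), the third term is at least $-\frac14Q_lg^2-CD_*$. By Lemma~\ref{lem:D}(a), the fourth is at least $-Z-\frac14Q_lg^2-CD_*$. Thus
\[
t(j,l)\ge\tfrac12D(Q_j,Q_l)-CD_*-Z\qquad\text{for all }j.
\]
Since $t(l,j)=-t(j,l)$, the choice of $\hat\jmath$ gives $t(\hat\jmath,l)\le\max_jt(l,j)\le CD_*+Z$. Hence $D(Q_{\hat\jmath},Q_l)\le4(CD_*+Z)$, and Lemma~\ref{lem:D}(c) completes the proof.
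\end{proof}

Let $P_n$ be the empirical measure of $n$ i.i.d.\ draws from a law $P$. The \emph{entropy} $\mathsf H(u)$ of a class is the logarithm of its sup-norm covering number at radius $u$. The class $\B$ has entropy $O(u^{-d/s})$ (van der Vaart and Wellner, 1996, Theorem~2.7.1). For a class $G$ bounded by $b$, we use two standard bounds:
\begin{align}
\E\max_{g\in G}\bigl\{|(P_n-P)g|-\lambda Pg^2\bigr\}_+&\le C(b+\lambda^{-1})\,\frac{\log(2|G|)}n\qquad(G\text{ finite},\ \lambda>0),\label{eq:bern}\\
\E\sup_{g\in G}|(P_n-P)g|&\le C\inf_{0\le u_0\le b}\Bigl\{u_0+n^{-1/2}\int_{u_0}^b\sqrt{1+\mathsf H(u)}\,du\Bigr\}.\label{eq:dudley}
\end{align}
The first follows from Bernstein's inequality and a union bound, and the second is Dudley's bound. In Lemma~\ref{lem:select}, suppose $\mu=\psi P$ and $\widehat\mu=\psi P_n$ with $0\le\psi\le1$, and that the $J$ candidates are independent of $P_n$. Since $(\psi g)^2\le\psi g^2$, \eqref{eq:bern} gives
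\begin{equation}\label{eq:Z}
\E Z\lesssim\log(2J)/n .
\end{equation}

\begin{lemma}\label{lem:emp}
Let $h\le1$ be dyadic. Then
\begin{itemize}
\item[(a)] $\sum_z\E D(\psi_zP,\psi_zP_n)\lesssim r(n)+h^{-d}\log(2n)/n$, and $\E D(P,P_n)\lesssim r(n)$.
\end{itemize}
If $d>2s$, then also
\begin{itemize}
\item[(b)] $\sum_z\E\sup_{g\in\B}|(P_n-P)R_zg|\lesssim r(n)$;
\item[(c)] $\E\sup_{g\in\B}|(P_n-P)\Pi_hg|\lesssim h^s\{\log(2/h)/(nh^d)\}^{1/2}$;
\item[(d)] $\E\max_{g\in G}|(P_n-P)g|\lesssim h^s(nh^d)^{-1/2}$ for any $G\subset\B$ with $\log|G|\lesssim h^{-d}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal G_1=\{\sum_z\psi_zJ_zg_z\}$ and $\mathcal G_2=\{\sum_zR_zg_z\}$, where the $g_z$ range independently over $\B$. The class $\mathcal G_1$ has $O(h^{-d})$ bounded coefficients, so its entropy is $O(h^{-d}\log(2/u))$ for $u\le1$. The function $y\mapsto h^{-s}(g-J_zg)(z+hy)$ has bounded $C^s$ norm on the rescaled cell. Each cell therefore contributes entropy $O((h^s/u)^{d/s})$, and $\mathcal G_2$ has entropy $O(u^{-d/s})$.

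(a) Put $F=\sum_z\psi_zg_z$. Then $F^2\le\sum_z\psi_zg_z^2$, so
\[
\sum_zD(\psi_zP,\psi_zP_n)\le\sup_F\{(P-P_n)F-PF^2\}.
\]
Write $F=F_1+F_2$ with $F_i\in\mathcal G_i$. Let $F_1'$ be the nearest point to $F_1$ in a $1/n$-net of $\mathcal G_1$. Let $F_2'$ be the nearest point to $F_2$ in a $u_1$-net of $\mathcal G_2$, where $u_1=n^{-s/(2s+d)}$. With $F'=F_1'+F_2'$, we have $PF^2\ge\frac12PF'^2-4u_1^2$. The expression in the supremum is thus at most
\[
\bigl\{|(P_n-P)F'|-\tfrac12PF'^2\bigr\}+|(P_n-P)(F_2-F_2')|+4u_1^2+2/n .
\]
By \eqref{eq:bern}, the first term has expected supremum $O(h^{-d}\log(2n)/n+u_1^2)$, and $u_1^2\le r(n)$. The differences $F_2-F_2'$ are bounded by $u_1$ and have entropy $O(u^{-d/s})$. Apply \eqref{eq:dudley} with $u_0=0$ if $d<2s$, and with $u_0=n^{-s/d}$ if $d>2s$. In both cases the result is $O(r(n))$. This proves the first claim. The second follows by taking $h=1$ and using \eqref{eq:subadd}.

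(b) By symmetry of $\B$, the sum equals $\E\sup_{F\in\mathcal G_2}(P_n-P)F$. Apply \eqref{eq:dudley} with $u_0=n^{-s/d}$.

(c) Since $\|\Pi_hg-g\|_\infty\lesssim h^s$, the class $\Pi_h\B\subset\mathcal G_1$ has entropy $O(u^{-d/s})$ for $u\ge Ch^s$. Split the integral in \eqref{eq:dudley} at $Ch^s$, and use the entropy of $\mathcal G_1$ below that point.

(d) The entropy of $G$ is $O(h^{-d}\wedge u^{-d/s})$. Split the integral at $h^s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tau}}

If $n_1$ is below a constant, then $h\in H$ is bounded below, and $\tau_h\lesssim h$ suffices. So assume $n_1$ is large. By \eqref{eq:A1} and the gluing of couplings, there are $X\sim P_0$ and $X^*\sim P_1$ with $\E|X^*-T(X)|\le\varepsilon$.

Let $U_z$ be the smallest grid box containing $\{x:\|T(x)-z\|_\infty\le2h\}$; it is empty if this set is. The lower Lipschitz bound on $T$ and $\eta\le h$ give $\operatorname{diam}U_z\lesssim h$. Take the Taylor polynomial of $T$ of degree $\lceil\beta\rceil-1\le m$ at a point of $U_z$. Its coefficients are bounded by a constant, so rounding them produces a patch $S_z$ with $|S_z-T|\lesssim h^\beta+\eta$ on $U_z$.

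If $X\notin U_z$ and $X^*\in K_z$, then $|X^*-T(X)|\ge h$. In all cases, therefore,
\[
c_z(S_z(X),X^*)\le\bigl\{|X^*-T(X)|+C(h^\beta+\eta)\bigr\}\,\mathbf 1\{X\in U_z\text{ or }X^*\in K_z\}.
\]
A point belongs to $O(1)$ of the cells $K_z$. It also belongs to $O(1)$ of the boxes $U_z$, because $x\in U_z$ implies $|T(x)-z|\lesssim h$. Summing over $z$ and taking expectations proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:risk}}

Let $f^*$ minimize $L^*$ over $\F$, and put $g_y=\ell_y(\widehat f)-\ell_y(f^*)$. Then $g_y\in C\B$ and $|g_y|\le|\widehat f-f^*|$. The function $\ell_y''$ is bounded below by a positive constant on $[-M,M]$, and $f^*$ satisfies the first-order condition on the convex set $\F$. Hence, for some $c\in(0,1]$,
\[
\mathcal E(\widehat f)\ge c\sum_yP_y(\widehat f-f^*)^2\ge c\sum_yP_yg_y^2 .
\]
Since $\sum_y\nu_yg_y\le0$, Lemma~\ref{lem:D}(b) with $\lambda=c$ gives
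\[
\mathcal E(\widehat f)\le\tfrac12\sum_y(P_y-\nu_y)g_y\le\tfrac12\mathcal E(\widehat f)+C\sum_yD(P_y,\nu_y).
\]
Rearranging completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

Fix $h\in H$ and put $\kappa_h=(\bar nh^d)^{-1}\le1$. There are $O(h^{-d})=O(n_1)$ cells, so errors of order $\eta$ per cell sum to $O(1/n_1)$. Terms of order $1/\bar n$ may be dropped, because $1/\bar n=V_{\bar n}(1)\le V_{\bar n}(h)$ and $1/\bar n\lesssim r(n_1)$.

\emph{Unobserved minority samples.} Like Lyu et al.\ (2025), we compare with minority points that are never observed. Ours are coupled to the majority points. For each $z$, choose a patch $S_z$ and a coupling within $\eta$ of the infimum in $\tau_h$. Given the data, draw $X^*_{z,i}$ from the conditional law of $X^*$ given $X=X_i$, independently over $i$. Their empirical measure $P^z$ is that of $n_0$ i.i.d.\ draws from $P_1$. Set
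\[
e_z=\sup_{g\in\B}|\Delta_{z,S_z}(g)-P^zR_zg| .
\]
By \eqref{eq:taylor}, $\sum_z\E e_z\lesssim h^{s-1}\tau_h+1/n_1$. Below we use $P^z$ only through sums of expectations, so Lemma~\ref{lem:emp} applies even though the sample varies with $z$.

\emph{Step 2 of the algorithm.} Let $v_\alpha$ be the rounding of $P^z\{\psi_z(x)(x-z)^\alpha/\alpha!\}$ to $\eta\mathbb Z$. Then $\|\Lambda_{z,S_z,v}-\psi_zP^z\|_*\le e_z+C\eta$. By \eqref{eq:proj} and Lemma~\ref{lem:D}(c),
\[
D\bigl(\psi_zP_1,\proj(\Lambda_{z,S_z,v})\bigr)\lesssim D(\psi_zP_1,\psi_zP^z)+e_z+\eta .
\]
The $n_1^{O(1)}$ candidates for cell $z$ depend only on the majority sample. Apply Lemma~\ref{lem:select} and \eqref{eq:Z} in each cell, and sum using \eqref{eq:subadd} and Lemma~\ref{lem:emp}(a). Since $\log(2n_0)/n_0\lesssim1/\bar n$, we obtain
\begin{equation}\label{eq:Qh}
\E D(P_1,Q_h)\lesssim r(n_0)+h^{s-1}\tau_h+\kappa_h .
\end{equation}

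\emph{Step 3.} Suppose $d>2s$. Let $b_z(g)=P_1R_zg$ and $Y_z=\max_{g\in G_z}|(\widehat P_1'-P_1)R_zg|$. The norm of $\Delta_{z,\widehat S_z}-\Delta_{z,S_z}$ is attained in $G_z$. By the choice of $\widehat S_z$, it is at most $2\|\Delta_{z,S_z}-b_z\|_*+2Y_z$. Therefore
\[
\|\Delta_{z,\widehat S_z}-b_z\|_*\le3e_z+3\sup_{g\in\B}|(P^z-P_1)R_zg|+2Y_z .
\]
The set $G_z$ has size $n_1^{O(1)}$ and depends only on the majority sample. The functions $h^{-s}R_zg$ are bounded in absolute value by $C\psi_z$. Applying \eqref{eq:bern} to them with $\lambda=\sqrt{\kappa_h}$ gives
\[
\sum_z\E Y_z\lesssim h^s\sum_z\Bigl\{\lambda P_1\psi_z+\frac1{\lambda\bar n}\Bigr\}\lesssim h^s\sqrt{\kappa_h}.
\]
Recall that $P_1g=P_1\Pi_hg+\sum_zb_z(g)$. Parts (b) and (c) of Lemma~\ref{lem:emp}, together with \eqref{eq:proj}, now yield
\begin{equation}\label{eq:Qh2}
\E D(P_1,Q_h')\le\E\|P_1-Q_h'\|_*\lesssim r(n_0)+h^{s-1}\tau_h+h^s\sqrt{\kappa_h}.
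\end{equation}

\emph{Step 4.} We also have $\E D(P_1,\widehat P_1')\lesssim r(n_1)$. All candidates are independent of $\widehat P_1''$. By Lemma~\ref{lem:select} and \eqref{eq:Z}--\eqref{eq:Qh2}, the selected measure $Q$ has $\E D(P_1,Q)$ bounded by a constant times the right side of the oracle inequality. Let $q=Q(\X)$. If $q>0$, then
\[
D(Q,\bar Q)=\max_{g\in\B}\bar Q\{(q-1)g-(q+1)g^2\}\le\frac{(q-1)^2}{4(q+1)}\le D(Q,P_1),
\]
where the last step uses the constant test function $(q-1)/\{2(q+1)\}$. Hence $D(P_1,\bar Q)\lesssim D(P_1,Q)$. This also holds if $q=0$, since then $D(P_1,Q)\ge1/4$.

\emph{Step 5.} Let $\nu_1$ be the empirical measure of the augmented minority sample. By \eqref{eq:subadd}, Lemma~\ref{lem:D}(c) and Lemma~\ref{lem:emp}(a),
\[
\E D(P_1,\nu_1)\lesssim\E D(P_1,\bar Q)+\frac{n_1r(n_1)+(n_0-n_1)r(n_0-n_1)}{n_0}\lesssim\E D(P_1,Q)+r(n_0),
\]
because $nr(n)$, read as zero at $n=0$, is increasing. Proposition~\ref{prop:risk} with $\nu_0=\widehat P_0$ proves the oracle inequality.

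For the second claim, note that $V_n(h)\ge r(n)$ when $h\le n^{-1/d}$. Only $h\ge n^{-1/d}$ therefore matters in \eqref{eq:rho}, and rounding $h$ up to a dyadic value costs a constant factor. Now apply Lemma~\ref{lem:tau}. \qed

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:minimax}}

To remove the logarithm, we replace the cellwise search by one global family of candidates.

\begin{lemma}\label{lem:carl}
For dyadic $h\le1$, there is a set $\mathcal L_h$ of bounded functionals on $C^s$, with $\log|\mathcal L_h|\lesssim h^{-d}$, that has the following property. Whenever two probabilities satisfy $W_1(\mu,\nu)\le\delta$, some $\Lambda\in\mathcal L_h$ has $\|\mu-\nu-\delta\Lambda\|_*\lesssim\delta h^{s-1}$.
\end{lemma}

\begin{proof}
For $s=1$, take $\mathcal L_h=\{0\}$. Let $s>1$. For an operator between Banach spaces, let $\mathsf a_j$ be its distance from the operators of rank less than $j$. Let $\mathsf e_j$ be the infimum of the radii at which $2^{j-1}$ balls cover the image of the unit ball. Carl (1981) proved that $\sup_jj^\gamma\mathsf e_j\le C_\gamma\sup_jj^\gamma\mathsf a_j$ for every $\gamma>0$.

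Let $I:C^s\to C^1$ be the inclusion. By \eqref{eq:taylor} and the bounded overlap of the cells, $\|I-\Pi_h\|\lesssim h^{s-1}$ for every dyadic $h$, and $\Pi_h$ has rank $O(h^{-d})$. Passing to adjoints gives $\mathsf a_j(I^*)\lesssim j^{-(s-1)/d}$, and so $\mathsf e_j(I^*)\lesssim j^{-(s-1)/d}$. The functional $(\mu-\nu)/\delta$ lies in the unit ball of $(C^1)^*$. Take $j=h^{-d}$ and let $\mathcal L_h$ be the set of centers.
\end{proof}

Fix a dyadic $h$. The admissible maps $T$ have a uniform $h^\beta$-net of log-size $O(h^{-d})$, by the entropy bound for H\"older balls. Consider the candidates
\[
\proj\bigl(T'_\#\widehat P_0+\delta\Lambda\bigr),
\]
where $T'$ is in the net, $\Lambda\in\mathcal L_h$, and $\delta=2^jh^\beta\le2\sqrt d$ with $j\ge0$ an integer. They depend only on the majority sample, and their log-number is $O(h^{-d})$.

Couple each $X_i$ with an unobserved $X_i^*\sim P_1$, independently over $i$, so that $\E|X_i^*-T(X_i)|\le\varepsilon$. Let $P^*$ be the empirical measure of the $X_i^*$, and let $\widehat\varepsilon$ be the average of $|X_i^*-T(X_i)|$. For some $T'$ and $\delta$ in our lists,
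\[
W_1(P^*,T'_\#\widehat P_0)\le\delta\le2(h^\beta+\widehat\varepsilon).
\]
By Lemma~\ref{lem:carl}, \eqref{eq:proj} and Lemma~\ref{lem:D}(c), some candidate $Q$ therefore satisfies
\[
D(P_1,Q)\lesssim D(P_1,P^*)+h^{s-1}(h^\beta+\widehat\varepsilon)+\eta .
\]
Apply rule \eqref{eq:select} with $\widehat\mu=\widehat P_1$. By \eqref{eq:Z} and Lemma~\ref{lem:emp}(d), $\E Z\lesssim V_{n_1}(h)$. Use the selected measure as $\nu_1$, with $\nu_0=\widehat P_0$, in Proposition~\ref{prop:risk}. Lemmas~\ref{lem:select} and~\ref{lem:emp}(a) give
\[
\E\,\mathcal E(\widehat f)\lesssim r(n_0)+h^{s-1}(h^\beta+\varepsilon)+V_{n_1}(h).
\]
Choose $h$ to minimize this bound, or use $\nu_1=\widehat P_1$ if $r(n_1)$ is smaller. The result is $O(r(n_0)+\rho(n_1,\varepsilon))$. \qed

\subsection{Proofs of the Lower Bound in Theorem~\ref{thm:minimax} and of Proposition~\ref{prop:old}}

We use a hypercube of alternatives, as in Assouad's method (Tsybakov, 2009). The optimal scores are not explicit, so we compare gains over the zero score. For laws $\mu$ and $\mu_\sigma$, write
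\[
\Gamma_\sigma(f)=\log2-\tfrac12\mu\ell_0(f)-\tfrac12\mu_\sigma\ell_1(f).
\]

\begin{lemma}\label{lem:hard}
Let $n\ge1$ and $\varepsilon\in[0,1]$. There are laws $\mu$ and $\mu_\sigma$, $\sigma\in\{\pm1\}^N$, concentrated on $\{x_1<1/2\}$, and functions $f_\sigma\in\frac12\B$ vanishing on $\{x_1\ge1/2\}$, with the following properties. Each pair $(\mu,\mu_\sigma)$ lies in $\mathcal M(\beta,\varepsilon)$. If $\sigma$ is uniform and $\widehat f\in\B$ is computed from $n$ draws of $\mu_\sigma$ and independent randomness, then
\[
\E\{\Gamma_\sigma(f_\sigma)-\Gamma_\sigma(\widehat f)\}\gtrsim\rho(n,\varepsilon).
\]
Moreover, $\rho(n,1)=r(n)$.
\end{lemma}

\begin{proof}
\emph{Choice of scale.} Put $A(h)=h^{s-1}(h^\beta+\varepsilon)$ and
\[
v(h)=\min\bigl\{A(h),\ h^s,\ (nh^d)^{-1},\ h^s(nh^d)^{-1/2}\bigr\}.
\]
Let $h_0=n^{-1/(2s+d)}$ if $d<2s$, and $h_0=n^{-1/d}$ if $d>2s$. Then $V_n(h_0)=r(n)$, and $v=\min(A,V_n)$ on $[h_0,1]$. If $A(h_0)\ge V_n(h_0)$, then $v(h_0)=r(n)\ge\rho(n,\varepsilon)$. Otherwise, since $A(1)\ge V_n(1)$, there is $h\in[h_0,1]$ with $A(h)=V_n(h)$, and there $v(h)\ge\rho(n,\varepsilon)/2$. Changing $h$ by a factor of at most two, we obtain a dyadic $h\le1/2$ with $v:=v(h)\gtrsim\rho(n,\varepsilon)$.

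If $\varepsilon=1$, then $A\ge h_0^{s-1}\ge r(n)$ on $[h_0,1]$, while $V_n\ge r(n)$ on $(0,h_0]$. This proves $\rho(n,1)=r(n)$.

\emph{Common structure.} Tile the left half of $\X$ with $N=h^{-d}/2$ cubes of side $h$ and centers $z_j$. Fix a smooth $\chi$ supported in $[-3/8,3/8]^d$ and equal to one on $[-1/4,1/4]^d$. We choose a small constant $b$ first and a small constant $\kappa$ afterwards; other constants do not depend on $\kappa$ until it is fixed. Let
\[
\delta=\kappa vh^{1-s}\le\kappa\min\{h,\ h^\beta+\varepsilon\}.
\]
In both cases below, $\mu_\sigma=(T_\sigma)_\#\mu$, where $T_\sigma$ is the identity on the right half and
\begin{equation}\label{eq:Tsigma}
T_\sigma(x)=x+\delta\,\xi_{\sigma_j}\bigl((x-z_j)/h\bigr)\mathbf e_1\quad\text{on cube }j .
\end{equation}
Here $\mathbf e_1$ is the first basis vector. The functions $\xi_\pm$ are supported in $[-3/8,3/8]^d$, and their derivatives of each order are bounded by constants.

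For small $\kappa$, the map $T_\sigma$ sends each cube into itself, and $\operatorname{Lip}(T_\sigma-\mathrm{id})\le1/2$. If $h^\beta\ge\varepsilon$, then $\|T_\sigma-\mathrm{id}\|_{C^\beta}\lesssim\delta h^{-\beta}\le2\kappa$, so $T_\sigma$ is admissible. If $h^\beta<\varepsilon$, then $W_1(\mu_\sigma,\mu)\lesssim\kappa\varepsilon$, so \eqref{eq:A1} holds with $T=\mathrm{id}$. Either way $(\mu,\mu_\sigma)\in\mathcal M(\beta,\varepsilon)$.

Let $\varphi=\log2-\ell_1$, so that $|\varphi(a)|\le|a|$. We have $\ell_y''\le1/4$, and $\ell_0(a)+\ell_1(a)-2\log2\gtrsim a^2$ on $[-1,1]$. For $|f|\le1$, it follows that
\begin{equation}\label{eq:gain}
\tfrac14(\mu_\sigma-\mu)f-\tfrac1{16}(\mu_\sigma+\mu)f^2\ \le\ \Gamma_\sigma(f)\ \le\ \tfrac12(\mu_\sigma-\mu)\varphi(f)-c\,\mu f^2 .
\end{equation}
Let $\bar\sigma_j$ be the posterior mean of $\sigma_j$. Then $\E|\bar\sigma_j|$ is the total variation distance between the laws of the sample given $\sigma_j=1$ and given $\sigma_j=-1$. Let $\mathsf h^2$ bound the squared Hellinger distance between $\mu_\sigma$ and $\mu_{\sigma'}$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Convexity of total variation and tensorization give
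\begin{equation}\label{eq:post}
\E|\bar\sigma_j|\le\sqrt{n\mathsf h^2}.
\end{equation}

\emph{Case 1: $\kappa v\le h^{2s}/64$.} Put $t=\sqrt{\kappa v}\le\sqrt\kappa$ and $w=th^{1-s}\le h/8$, so that $\delta=tw$. Let $p$ be the density proportional to $(1-u^2)_+^4$. Let $\mu$ be the law of $z_j+wU\mathbf e_1$, where $j$ is uniform and $U\sim p$. Take $\xi_\pm=\pm\chi$. Under $\mu_\sigma$, the coordinate $U$ in cube $j$ has density $p(u-\sigma_jt)$.

On cube $j$, define $f_\sigma(z_j+hy)=b\sigma_jh^sy_1\chi(y)$. For small $b\le1/4$, $f_\sigma\in\frac12\B$. On the supports of $\mu$ and $\mu_\sigma$ we have $f_\sigma=b\sigma_jtU$ with $|U|\le2$. By \eqref{eq:gain},
\[
\Gamma_\sigma(f_\sigma)\ge bt^2/4-b^2t^2/2\ge bt^2/8 .
\]

The upper bound in \eqref{eq:gain} is affine in $\mu_\sigma$, so we may average it over the posterior. Since $p$ has a bounded third derivative, the posterior mean of $p(\cdot-\sigma_jt)-p$ equals
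\[
-\bar\sigma_jt\,p'+\tfrac12t^2p''+O(t^3)\mathbf 1_{[-2,2]}.
\]
Both $p'^2/p$ and $p''^2/p$ are bounded on $(-1,1)$. Put $\omega_j^2=\int\widehat f(z_j+wu\mathbf e_1)^2p(u)\,du$. The Cauchy--Schwarz inequality bounds the posterior mean of $\Gamma_\sigma(\widehat f)$ by
\[
\frac1N\sum_j\bigl\{C(|\bar\sigma_j|t+t^2)\omega_j-c\,\omega_j^2+Ct^3\bigr\}\lesssim\frac{t^2}N\sum_j|\bar\sigma_j|+t^3 .
\]
Because $\sqrt p$ is Lipschitz, $n\mathsf h^2\lesssim nt^2/N=2\kappa v\,nh^d\le2\kappa$. By \eqref{eq:post}, $\E\Gamma_\sigma(\widehat f)\le C\sqrt\kappa\,t^2$. For small $\kappa$, the expected difference of gains is at least $bt^2/16=b\kappa v/16$.

\emph{Case 2: $\kappa v>h^{2s}/64$.} Put $a=\delta/h=\kappa vh^{-s}$, so that $h^s/64<a\le\kappa$. Let $\Phi=\partial_1^k\chi$ and $\zeta=\partial_1\Phi$. The function $\zeta$ is nonzero and orthogonal to all polynomials of degree at most $k$. Let $\mu$ be uniform on the left half of $\X$, and let
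\[
\frac{d\mu_\sigma}{d\mu}(z_j+hy)=1+a\sigma_j\zeta(y)\in[\tfrac12,\tfrac32].
\]
This is the Jacobian of $y\mapsto y+a\sigma_j\Phi(y)\mathbf e_1$, so $\mu_\sigma$ is the image of $\mu$ under the inverse map on each cube. The inverse has the form \eqref{eq:Tsigma}, with $\xi_\pm(y)=\mp\Phi(y+a\xi_\pm(y)\mathbf e_1)$. By the implicit function theorem, the derivatives of $\xi_\pm$ are bounded uniformly over small $a$.

Define $f_\sigma(z_j+hy)=b\sigma_jh^s\zeta(y)$, which lies in $\frac12\B$ for small $b\le1/96$. By \eqref{eq:gain} and $h^s<64a$,
\[
\Gamma_\sigma(f_\sigma)\ge\bigl(\tfrac14abh^s-\tfrac3{16}b^2h^{2s}\bigr)\|\zeta\|_2^2\ge\tfrac18b\|\zeta\|_2^2\,ah^s .
\]
On the other hand, $\varphi(\widehat f)\in C\B$. Subtracting its Taylor polynomial at $z_j$ shows that $|\int\zeta(y)\varphi(\widehat f(z_j+hy))\,dy|\lesssim h^s$. Averaging \eqref{eq:gain} over the posterior gives
\[
\E\Gamma_\sigma(\widehat f)\le Cah^s\max_j\E|\bar\sigma_j|.
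\]
Here $n\mathsf h^2\lesssim na^2/N=2\kappa^2v^2h^{-2s}nh^d\le2\kappa^2$, so $\E\Gamma_\sigma(\widehat f)\le C\kappa\,ah^s$. For small $\kappa$, the expected difference of gains is at least a constant times $ah^s=\kappa v$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
Apply Lemma~\ref{lem:hard} with $n=n_1$, and take $(P_0,P_1)=(\mu,\mu_\sigma)$. The majority sample is independent of $\sigma$, and $\mathcal E(\widehat f)\ge\Gamma_\sigma(f_\sigma)-\Gamma_\sigma(\widehat f)$. This gives the term $\rho(n_1,\varepsilon)$.

Next, apply the lemma with $n=n_0+n_1$ and $\varepsilon=1$, and set
\begin{equation}\label{eq:mirror}
P_0=\tfrac12(\mu+\theta_\#\mu_\sigma),\qquad P_1=\theta_\#P_0=\tfrac12(\mu_\sigma+\theta_\#\mu).
\end{equation}
This pair lies in $\mathcal M(\beta,0)$, and both samples can be simulated from $n$ draws of $\mu_\sigma$. Since $\ell_0(a)=\ell_1(-a)$,
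\begin{equation}\label{eq:split}
L^*(f)=\log2-\tfrac12\Gamma_\sigma(f)-\tfrac12\Gamma_\sigma(-f\circ\theta).
\end{equation}
The score $f_\sigma-f_\sigma\circ\theta$ belongs to $\B$ and has risk $\log2-\Gamma_\sigma(f_\sigma)$. Applying the lemma to both $\widehat f$ and $-\widehat f\circ\theta$ gives $\E\,\mathcal E(\widehat f)\gtrsim r(n_0+n_1)\gtrsim r(n_0)$. The larger of the two lower bounds is at least half their sum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
Use the pairs \eqref{eq:mirror}, built from Lemma~\ref{lem:hard} with $n=2n_1$ and $\varepsilon=1$. The component $\widehat f_L$ depends only on the synthetic points and on the observations in the left half. A majority observation falls in the left half with probability $1/2$ and then has law $\mu$, whatever $\sigma$ is. So $\widehat f_L$ depends on $\sigma$ only through the minority sample and the majority observations given to the generator. It can therefore be simulated from $2n_1$ draws of $\mu_\sigma$. Comparing $\widehat f$ with $f_\sigma+\widehat f_R\in\F_{\rm sp}$ in \eqref{eq:split} gives
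\[
\E\,\mathcal E(\widehat f)\ge\tfrac12\E\{\Gamma_\sigma(f_\sigma)-\Gamma_\sigma(\widehat f_L)\}\gtrsim r(2n_1)\gtrsim r(n_1).
\]
This holds on average over $\sigma$, and hence for some $\sigma$.
\end{proof}

\section{Computation}\label{app:comp}

The witnesses and projections in Algorithm~\ref{alg} may be computed over any symmetric, convex, compact set $\B'$ with $c\B\subseteq\B'\subseteq\B$ that is independent of the minority sample. Replacing $\B$ by $\B'$ reduces $D$ and $\|\cdot\|_*$ by at most the factor $c$. Only the constants in Lemma~\ref{lem:select}, in \eqref{eq:proj} and in the analysis of Step~3 change.

Let $E$ consist of the $\eta$-grid, the cell centers and all points $S(X_i)\in\X$. This set has size $n_0^{O(1)}$ and depends only on the majority sample. Whenever $g\in\B'$ must be evaluated at a minority observation, use its value at the nearest grid point. This perturbs each criterion by $O(\eta)$, which the proof of Theorem~\ref{thm:oracle} absorbs. Steps~1--4 then involve $g$ only through the numbers $g_\alpha(x)=\partial^\alpha g(x)$, for $x\in E$ and $|\alpha|\le k$.

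Consider the linear constraints, for $x,y\in E$ and $|\alpha|\le k$,
\[
|g_\alpha(x)|\le c_0,\qquad
\Bigl|g_\alpha(x)-\sum_{|\alpha+\gamma|\le k}g_{\alpha+\gamma}(y)\frac{(x-y)^\gamma}{\gamma!}\Bigr|\le c_0|x-y|^{s-|\alpha|}.
\]
Whitney's extension theorem (Stein, 1970, Chapter~VI, Theorem~4) states that every such array consists of the derivatives of a function with $C^s$ norm at most $Cc_0$, where $C$ does not depend on $E$. Take $c_0=1/C$, and let $\B'$ be the set of $g\in\B$ whose derivatives satisfy the constraints. Taylor's theorem gives $c\B\subseteq\B'$. Optimization over $\B'$ is thus optimization over a polytope defined by $O(|E|^2)$ inequalities. Each witness for $D$ solves a convex quadratic program. Each element of $G_z$ solves a linear program, as does each projection after dualizing the inner maximum. There are $n_1^{O(1)}$ such programs. Step~5 is the same convex fit that follows any other oversampling method.

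\end{document}
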